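# A Short Convergence Proof for the Bundle Interior Proximal Method

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Nguyen, Nguyen and Strodiot for their bundle method, which minimizes a convex function on the nonnegative orthant by means of second order homogeneous kernels. First we show that each interior step is an ordinary approximate subgradient step for the constrained problem. Then we show that, along an infinite run of null steps, the predicted decrease contracts up to a vanishing error. All the conclusions of the theorem follow under the original conditions on the models and stepsizes. The original restriction on the ratio of the two weights in the kernel is not needed.

## 1. Introduction

We are concerned with the problem

$$(\mathrm P)\quad\begin{cases}\text{minimize}\quad f(x)\\ \text{subject to } x\in\mathbb R^p_+,\end{cases}$$

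where $f$ is a closed proper convex function with $\mathbb R^p_+\subseteq\operatorname{int}\operatorname{dom}f$, for instance any convex $f:\mathbb R^p\to\mathbb R$. Interior proximal methods solve (P) by repeatedly minimizing the sum of $f$ and a distance-like term which keeps the iterates in the open orthant $\mathbb R^p_{++}$. Auslender, Teboulle and Ben-Tiba [2] studied terms of the form

$$d_\varphi(u,x)=\sum_{j=1}^p x_j^2\,\varphi\Big(\frac{u_j}{x_j}\Big),\qquad \varphi(t)=\mu h(t)+\frac\nu2(t-1)^2, \tag{1}$$

where $\mu,\nu>0$ and $h$ belongs to a class $\Phi_0$ recalled below.

A bundle method makes a proximal scheme implementable by replacing $f$ with a convex lower model, which is refined until the trial point gives enough descent (see, e.g., Kiwiel [7], Correa and Lemaréchal [3], and Hiriart-Urruty and Lemaréchal [6]). Nonquadratic versions were given by Kiwiel [8] for Bregman distances, by Auslender and Teboulle [1] for the logarithmic-quadratic distance, and by Nguyen, Nguyen and Strodiot [12] for the kernels (1) with $\nu\ge\mu h''(1)$.

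The main result of [12], Theorem 3.5, holds under the usual conditions on the models and has three conclusions. If the method stops moving, its last iterate solves (P). Otherwise the iterates form a minimizing sequence, provided that the stepsizes have infinite sum. If moreover the stepsizes are bounded and (P) has a solution, the iterates converge to a solution. Much of the proof goes into showing that the null steps converge to the exact interior proximal point, which requires keeping their limit points away from the boundary.

Our purpose is to prove the theorem without that analysis, and for all $\mu,\nu>0$. We work with the decrease $\delta$ predicted by the model. One inequality, in which the barrier no longer appears, expresses every step as a Euclidean $\delta$-subgradient step. A second inequality, $\delta_{i+1}\le\sigma\delta_i+o(1)$, where $\sigma<1$ is the parameter of the descent test, disposes of an infinite run of null steps. Only textbook facts of convex analysis [14] are quoted.

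Section 2 describes the kernels and establishes the first inequality. Section 3 states the algorithm, establishes the second inequality and deduces the theorem. Section 4 compares the argument with earlier ones and identifies the ingredients taken from them.

## 2. Interior Proximal Step

The class $\Phi_0$ consists of the closed proper convex functions $h$ with $(0,+\infty)\subseteq\operatorname{dom}h\subseteq[0,+\infty)$ which are strictly convex on their domain, twice continuously differentiable on $(0,+\infty)$, and satisfy

$$h(1)=h'(1)=0,\qquad h''(1)>0,\qquad \lim_{t\to0^+}h'(t)=-\infty,$$

$$h''(1)\Big(1-\frac1t\Big)\le h'(t)\le h''(1)(t-1)\qquad\forall t>0. \tag{2}$$

From now on $h\in\Phi_0$ and $\mu,\nu>0$ are fixed, and we put

$$c=\nu+\mu h''(1).$$

Let $x\in\mathbb R^p_{++}$. By (1), $d_\varphi(\cdot,x)$ vanishes at $x$ and is the sum of a closed convex function and $\frac\nu2\|\cdot-x\|^2$. It is therefore strongly convex with modulus $\nu$. Its gradient at $y\in\mathbb R^p_{++}$ is the vector $\Psi(y,x)$ with components $x_j\varphi'(y_j/x_j)$.

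Given a stepsize $\lambda>0$ and a convex model $\widehat f:\mathbb R^p\to\mathbb R$ with $\widehat f\le f$, the interior proximal step from $x$ produces

$$y=\arg\min_{u\in\mathbb R^p_{++}}\Big\{\widehat f(u)+\frac1\lambda d_\varphi(u,x)\Big\},\qquad \gamma=-\frac1\lambda\Psi(y,x)\in\partial\widehat f(y). \tag{3}$$

The *predicted decrease* is $\delta=f(x)-\widehat f(y)$.

**Remark 2.1.** The step is well defined, for the usual reason. The objective in (3) is closed, proper and strongly convex on $\mathbb R^p$, so it has a unique minimizer $y$, which lies in $\mathbb R^p_+$. Suppose that some $y_j=0$. Along the segment $y+t(x-y)$, the slope of $d_\varphi(\cdot,x)$ tends to $-\infty$ as $t\to0^+$, while the slopes of $\widehat f$ stay bounded. This contradicts minimality. Hence $y\in\mathbb R^p_{++}$, and the inclusion in (3) is the optimality condition.

The next lemma says that $y=x-(\lambda/c)g$, where $g$ is a $\delta$-subgradient at $x$ of the restriction of $f$ to $\mathbb R^p_+$.

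**Lemma 2.2.** *The step (3) satisfies*

$$\nu\|y-x\|^2\le\lambda\delta, \tag{4}$$

$$f(u)\ge f(x)-\delta+\frac c\lambda\langle x-y,u-x\rangle\qquad\forall u\in\mathbb R^p_+. \tag{5}$$

**Proof.** Let $r\ge0$ and $t>0$. Multiplying the upper bound in (2) by $r$ and the lower bound by $-t$, and adding, we get $(r-t)h'(t)\le h''(1)(t-1)(r-1)$. Since $\varphi'(t)=\mu h'(t)+\nu(t-1)$, it follows that

$$(r-t)\varphi'(t)\le c(t-1)(r-1)-\nu(t-1)^2 .$$

Take $r=u_j/x_j$ and $t=y_j/x_j$, multiply by $x_j^2$ and sum over $j$:

$$\langle\Psi(y,x),u-y\rangle\le c\langle y-x,u-x\rangle-\nu\|y-x\|^2. \tag{6}$$

By (3), $f(u)\ge\widehat f(u)\ge \widehat f(y)-\lambda^{-1}\langle\Psi(y,x),u-y\rangle$. Therefore

$$f(u)\ge f(x)-\delta+\frac c\lambda\langle x-y,u-x\rangle+\frac\nu\lambda\|y-x\|^2 .$$

Setting $u=x$ gives (4), and dropping the last term gives (5). □

## 3. Convergence of the Bundle Interior Proximal Method

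We use two standard consequences of $\mathbb R^p_+\subseteq\operatorname{int}\operatorname{dom}f$. The function $f$ is continuous on $\mathbb R^p_+$, and its subgradients exist there and are uniformly bounded on each bounded subset ([14], Theorems 10.1, 23.4 and 24.7). We write $s(y)$ for the subgradient supplied by the oracle at $y$. The method of [12] is the following.

**Bundle Interior Proximal Algorithm**

The data are $\sigma\in(0,1)$, positive stepsizes $\{\lambda_k\}$ and a point $x^0\in\mathbb R^p_{++}$. Start with $k=0$ and $i=1$.

**Step 1.** Select a convex model $\widehat f^i:\mathbb R^p\to\mathbb R$. Compute $y^i$ and $\gamma^i$ from (3) with $(\widehat f,x,\lambda)=(\widehat f^i,x^k,\lambda_k)$, and put $\delta_i=f(x^k)-\widehat f^i(y^i)$.

**Step 2.** If $f(x^k)-f(y^i)\ge\sigma\delta_i$, put $x^{k+1}=y^i$ and replace $k$ by $k+1$ (*serious step*). Otherwise leave $k$ unchanged (*null step*).

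**Step 3.** Replace $i$ by $i+1$ and return to Step 1.

Let $l^i(u)=\widehat f^i(y^i)+\langle\gamma^i,u-y^i\rangle$ be the aggregate linearization. As in [3] and [12], the models must satisfy:

**(A1)** $\widehat f^i\le f$ for every $i$.

**(A2)** Whenever iteration $i$ is a null step,

$$\text{(i)}\quad l^i\le\widehat f^{i+1},\qquad\qquad\text{(ii)}\quad f(y^i)+\langle s(y^i),\cdot-y^i\rangle\le\widehat f^{i+1}.$$

By (4), every $\delta_i$ is nonnegative, so $\{f(x^k)\}$ is nonincreasing. We begin with the null steps.

**Proposition 3.1.** *Assume (A1) and (A2). If all iterations from some index $i_0$ on are null steps, then $\delta_i\to0$.*

**Proof.** Let $i\ge i_0$, and let $x$ and $\lambda$ be the final values of $x^k$ and $\lambda_k$. Put $D=\lambda^{-1}d_\varphi(\cdot,x)$ and $w_i=\widehat f^i(y^i)+D(y^i)$. The function $l^i+D$ is strongly convex with modulus $\nu/\lambda$, and at $y^i$ it has value $w_i$ and gradient zero. Together with (A2)(i), this gives

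$$w_i+\frac\nu{2\lambda}\|u-y^i\|^2\le l^i(u)+D(u)\le\widehat f^{i+1}(u)+D(u)\qquad\forall u\in\mathbb R^p_{++}. \tag{7}$$

Taking $u=y^{i+1}$, and then $u=x$ and using (A1), we find

$$w_i+\frac\nu{2\lambda}\|y^{i+1}-y^i\|^2\le w_{i+1},\qquad w_i+\frac\nu{2\lambda}\|x-y^i\|^2\le f(x).$$

Thus $\{w_i\}$ is nondecreasing and bounded above. The first inequality then shows that $y^{i+1}-y^i\to0$, and the second that $\{y^i\}$ is bounded. Hence $\{s(y^i)\}$ is bounded and $\varepsilon_i:=\langle s(y^i),y^i-y^{i+1}\rangle\to0$.

Now evaluate (A2)(ii) at $y^{i+1}$, and use the failure of the test in Step 2 at $y^i$:

$$\delta_{i+1}=f(x)-\widehat f^{i+1}(y^{i+1})\le f(x)-f(y^i)+\varepsilon_i<\sigma\delta_i+\varepsilon_i . \tag{8}$$

Since $\sigma<1$, this implies that $\{\delta_i\}$ is bounded and that $\limsup\delta_i\le\sigma\limsup\delta_i$. As $\delta_i\ge0$, we conclude that $\delta_i\to0$. □

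We can now prove Theorem 3.5 of [12], without its hypothesis $\nu\ge\mu h''(1)$.

**Theorem 3.2.** *Let $\varphi$ be given by (1) with $h\in\Phi_0$ and $\mu,\nu>0$, and let the models satisfy (A1) and (A2). Put $\bar f=\inf_{\mathbb R^p_+}f\in[-\infty,+\infty)$.*

*(1) If only null steps are made from some $x^k$, then $x^k$ minimizes $f$ on $\mathbb R^p_+$.*

*(2) If $k\to+\infty$ and $\sum_k\lambda_k=+\infty$, then $f(x^k)\to\bar f$. If moreover $\{\lambda_k\}$ is bounded and (P) has a solution, then $\{x^k\}$ converges to a solution of (P).*

**Proof.** (1) Proposition 3.1 gives $\delta_i\to0$, and then (4) gives $y^i\to x^k$. Passing to the limit in (5), we obtain $f(u)\ge f(x^k)$ for all $u\in\mathbb R^p_+$.

(2) Put $\Delta_k=f(x^k)-f(x^{k+1})\ge0$. At the serious step from $x^k$ to $x^{k+1}$, the predicted decrease is at most $\Delta_k/\sigma$. So (5) and (4) yield, for all $u\in\mathbb R^p_+$,

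$$\begin{aligned}\|x^{k+1}-u\|^2-\|x^k-u\|^2&=2\langle x^k-x^{k+1},u-x^k\rangle+\|x^{k+1}-x^k\|^2\\&\le\lambda_k\Big[\frac2c\big(f(u)-f(x^k)\big)+C\Delta_k\Big],\end{aligned}\tag{9}$$

where $C=(2/c+1/\nu)/\sigma$.

*a. Convergence of the values.* Suppose that $\lim f(x^k)>\bar f$. Then there are $u\in\mathbb R^p_+$ and $\eta>0$ with $f(u)\le f(x^k)-\eta$ for all $k$. The monotone sequence $\{f(x^k)\}$ is thus bounded below, so $\Delta_k\to0$. For large $k$, the right-hand side of (9) is therefore at most $-\lambda_k\eta/c$. Summing over $k$ gives $\|x^k-u\|^2\to-\infty$, which is absurd.

*b. Convergence of the iterates.* Suppose that $\lambda_k\le\Lambda$ for all $k$ and that (P) has a solution. For every solution $u$, the right-hand side of (9) is at most $C\Lambda\Delta_k$. This means that

$$V_k(u)=\|x^k-u\|^2+C\Lambda\big(f(x^k)-\bar f\big)$$

is nonincreasing in $k$. Hence $\{x^k\}$ is bounded and has a limit point $x^*\in\mathbb R^p_+$. By part a and the continuity of $f$, this point solves (P). The sequence $\{V_k(x^*)\}$ is then nonincreasing and has a subsequence tending to $0$. Consequently $\|x^k-x^*\|^2\le V_k(x^*)\to0$. □

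## 4. Comparison with Earlier Proofs

For the null steps, the proof in [12] uses two lemmas and a proposition proved in six steps. We retain the classical estimate (7) and its two immediate consequences (see [3], and Lemma 3.2 and the first two steps of Proposition 3.3 in [12]). The proof in [12] goes on to show that the model error $f(y^i)-\widehat f^i(y^i)$ vanishes, that no limit point of $\{y^i\}$ lies on the boundary, that $\{y^i\}$ converges to the exact proximal point, that this point equals $x^k$, and that such a fixed point is optimal. All of this is replaced here by (8) and a passage to the limit in Lemma 2.2.

For the serious steps, the proof in [12] has six further steps and imports three results: Lemmas 3.1 and 3.4 of [2] and Proposition 1.3 of [3]. The computation leading to (6) is the one behind Lemma 3.4 of [2]. We stop it before the inner product is converted into squared distances, and we control $\|y-x\|^2$ by (4). This is why one lemma serves both cases and why no relation between $\mu$ and $\nu$ is required. Part a is the standard argument for approximate subgradient methods [3]. In part b, the monotonicity of $V_k$ replaces the summability estimates and the two imported results on sequences. For the quadratic proximal term, the corresponding bound on $\|x^k-u\|$ can be found in Ruszczyński ([15], (7.64)).

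Certifying optimality through the predicted decrease is a classical idea (see, e.g., [6], [7], [13]), and an approximate subgradient view of interior bundle methods was developed in [1]. The recent analyses of null steps in [4], [5], [9], [10] and [11] concern the quadratic proximal term and aim at complexity bounds. Du and Ruszczyński [5] and Díaz and Grimmer [4] derive recursions for $f(x)-w_i$. Liao and Zheng [10] and Lin and Zhang [11] combine the quadratic case of (7) with a bound on the model error. Liang and Monteiro [9] obtain a contraction up to a fixed error, for a different gap and a different descent test. In (8), the new cut and the failed test are taken at the same point $y^i$, so that neither the model error nor a recursion for $f(x)-w_i$ is needed.
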